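# Sharp Refinement Thresholds for Proximal Elliptic Regularization of the Minimal Surface Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the proximal point method with changing piecewise linear finite element spaces for the minimal surface problem on a convex polygon, with or without an obstacle. The solution is assumed to lie in $H^2\cap W^{1,\infty}$. The meshes are quasi-uniform but need not be nested, the regularization parameters stay between two positive constants, and the solver errors are summable.

We show that $h_k\to0$ already gives convergence in $W^{1,p}$ for all $1\le p<2$. Convergence in the norm of $H^1$ holds if the refinement is slow, $\sum h_k=\infty$, and also if it is fast, $h_k\le Ce^{-c\sqrt k}$. Both conditions are sharp up to logarithmic factors. In particular, $H^1$-convergence for all meshes and starting points holds for $h_k=k^{-\alpha}$ exactly when $\alpha\le1$, and for $h_k=\exp(-k^\gamma)$ exactly when $\gamma\ge1/2$. The counterexamples use exact proximal steps and uniformly refined meshes in which some edges are flipped.

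**Keywords:** proximal point algorithms, elliptic regularization, minimal surface problem, obstacle problem, strong convergence, Ritz projections.

**AMS subject classification:** 47J20, 49Q05, 65J20, 65K15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $V=H^1(\Omega)$. The minimal surface problem is the variational inequality

$$VI(\mathcal Q,K)\qquad \text{find } u\in K:\quad\langle\mathcal Q(u),v-u\rangle\ge0\quad\forall\,v\in K,$$

where

$$\langle\mathcal Q(u),v\rangle=\int_\Omega a(\nabla u)\cdot\nabla v\,dx,\qquad a(\xi)=\frac{\xi}{\sqrt{1+|\xi|^2}}.$$

The set $K$ consists of all $v\in V$ with $v=g$ on $\Gamma$ and, if an obstacle is present, $v\ge\psi$ in $\Omega$.

KAPLAN and TICHATSCHKE [11] solve this problem by a generalized proximal point method (GPP-method). Its $k$-th step is performed with regularization parameter $\chi_k$ on a triangulation of size $h_k$. For a solution in $H^2\cap W^{1,\infty}$ and under the refinement rule $\sum h_k/\chi_k<\infty$, they obtain weak convergence in $H^1$ and strong convergence in $W^{1,1}$ ([11], Theorem 3). We ask which refinement rules give convergence in $H^1$, the norm in which the method is defined.

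For quasi-uniform meshes and parameters $\chi_k$ bounded away from $0$ and $\infty$, the answer is not monotone in the speed of refinement. Under the assumptions of Section 2 we obtain the following classification.

| Refinement rule | $H^1$-convergence for all meshes and starting points |
|---|---|
| $h_k=k^{-\alpha}$, $\alpha>0$ | if and only if $\alpha\le1$ |
| $h_k=k^{-1}\log^{-\beta}(k+2)$, $\beta\ge0$ | if and only if $\beta\le1$ |
| $h_k=\exp(-k^\gamma)$, $\gamma>0$ | if and only if $\gamma\ge1/2$ |

Thus the power laws which guarantee strong convergence are exactly those excluded in [11].

The two thresholds have different causes. An error concentrated at scale $h$ loses an amount of order $h$ per step. Hence it can survive only by moving to ever smaller scales, and only if $\sum h_k<\infty$. Changes of the mesh can cause this motion, but they dissipate energy, and the error cannot keep up with the speed $e^{-c\sqrt k}$.

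Weak convergence of the proximal point method is classical [14], and GÜLER [9] showed that it need not be strong. Related examples are due to HUNDAL [10], PASZKIEWICZ [13] and KOPECKÁ and PASZKIEWICZ [12]; see [1] for a recent one. In these works the functional, operator or subspaces are designed for the purpose. Here the functional is the area and the subspaces are standard finite element spaces. For $g=0$ without obstacle, $\mathcal Q$ is odd and the undiscretized method converges strongly by BREZIS and LIONS [3], so the failure is due to the discretization alone. That frequent mesh changes can harm a parabolic solver was observed by DUPONT [7].

Our construction borrows three ideas. Moving a vector almost without loss along a chain of nearby lines underlies [10], [12], [13]. Obtaining $2^b$ directions from $O(b)$ linear constraints by repeated folding is due to BEN-TAL and NEMIROVSKI [2]. Encoding a linear system by three families of sums is in the spirit of DE LOERA and ONN [6].

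Section 2 states the method and the assumptions. The convergence theorems are proved in Section 3 and the counterexamples are constructed in Section 4. Section 5 lists what remains open.

## 2 The discretized proximal point method

**Assumption 1**

(1-i) $g,\psi\in H^2(\Omega)$ and $\psi\le g$ on $\Gamma$;

(1-ii) $VI(\mathcal Q,K)$ has a solution $u^*\in H^2(\Omega)\cap W^{1,\infty}(\Omega)$.

Let $V^k$ be the space of continuous piecewise linear functions on a conforming triangulation $\mathcal T_k$ of $\Omega$. Let $V_0^k=V^k\cap H_0^1(\Omega)$, and let $I_k$ be the nodal interpolation operator. Put

$$K^k=\{v\in V^k:\ v=I_kg\text{ on }\Gamma,\ v\ge I_k\psi\}.$$

Conditions involving $\psi$ are omitted if there is no obstacle. With the regularizing functional $\|\cdot\|^2$, the method of [11] is the following.

**GPP-method:** Starting from $u^1\in K$, find $u^{k+1}\in K^k$ such that

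$$(\mathbf P^k)\qquad\langle\mathcal Q(u^{k+1}),y-u^{k+1}\rangle+2\chi_k(u^{k+1}-u^k,y-u^{k+1})\ge-\delta_k\|y-u^{k+1}\|\quad\forall\,y\in K^k.$$

**Assumption 2**

(2-i) $0<h_k\le1$, $h_k\to0$, and for some $\vartheta>0$ each triangle of $\mathcal T_k$ has diameter at most $h_k$ and contains a disc of radius $\vartheta h_k$;

(2-ii) $0<\underline\chi\le\chi_k\le\bar\chi<\infty$, $\delta_k\ge0$ and $\sum\delta_k<\infty$.

The letters $c,C$ denote positive constants independent of $k$. We write $\|\cdot\|_0$ for the $L^2$-norm, $[u,v]=\int_\Omega\nabla u\cdot\nabla v$ and $|v|_1=[v,v]^{1/2}$. The usual interpolation and inverse estimates [5] are used without comment. Further, let

$$e^k=u^k-u^*,\qquad d^k=u^{k+1}-u^k,\qquad\theta^k=u^*-I_ku^*,\qquad v^k=e^{k+1}+\theta^k\in V_0^k,$$

so that $\|\theta^k\|\le Ch_k$. Finally, set

$$\Phi(s)=\sqrt{1+s^2}-1,\qquad D(v)=\int_\Omega\Phi(|\nabla v|)\,dx,\qquad D_k=D(v^k).$$

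Note that $\frac13\min(s,s^2)\le\Phi(s)\le\min(s,s^2)$ for $s\ge0$.

**Remark 1** The function $\mu=-\operatorname{div}a(\nabla u^*)$ belongs to $L^2(\Omega)$, and $\langle\mathcal Q(u^*),v\rangle=\int\mu v$ for $v\in H_0^1(\Omega)$. Without obstacle, $\mu=0$. Otherwise put $f=u^*-\psi$. Then $f\ge0$, $\mu\ge0$ and $\mu f=0$. Moreover, for $v\in V_0^k$ the inclusion $I_ku^*+v\in K^k$ means $v\ge-I_kf$. ◇

## 3 Convergence analysis

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Slow refinement

**Lemma 1** For all $k$,

$$\|e^{k+1}\|^2+\tfrac12\|d^k\|^2+cD_k\le\|e^k\|^2+Ch_k^2+C\delta_k\|v^k\|.\tag{1}$$

**Proof.** Taking $y=I_ku^*$ in $(P^k)$ gives

$$2\chi_k(d^k,v^k)+\langle\mathcal Q(u^{k+1})-\mathcal Q(u^*),v^k\rangle+\int\mu v^k\le\delta_k\|v^k\|.$$

We estimate the three terms on the left. First,

$$2(d^k,v^k)\ge\|e^{k+1}\|^2-\|e^k\|^2+\tfrac12\|d^k\|^2-2\|\theta^k\|^2.$$

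Next, for $|\xi|\le\|\nabla u^*\|_{L^\infty}$ and all $\eta\in\mathbb R^2$,

$$(a(\xi+\eta)-a(\xi))\cdot\eta\ge c\,\Phi(|\eta|),\qquad|a(\xi+\eta)-a(\xi)|\le2\min(1,|\eta|).\tag{2}$$

The first inequality follows by integrating $a'(\xi+s\eta)\eta\cdot\eta$ over $0\le s\le\min(1,1/|\eta|)$. Hence the second term is at least

$$cD(e^{k+1})-Ch_kD(e^{k+1})^{1/2}\ge c'D_k-Ch_k^2,$$

where we used $D_k\le C(D(e^{k+1})+h_k^2)$. The third term vanishes without obstacle. Otherwise Remark 1 gives $\int\mu v^k\ge\int\mu(f-I_kf)\ge-Ch_k^2$. □

**Lemma 2** There is a constant $C_0$ such that

$$\|e^{k+1}\|\le\max\{C_0h_k,\ \|e^k\|-ch_k+C\delta_k\}.\tag{3}$$

**Proof.** Since $|\nabla v^k|\le C\|v^k\|/h_k$, we have $D_k\ge c\min(\|v^k\|^2,h_k\|v^k\|)$. Suppose that $r:=\|e^{k+1}\|\ge C_0h_k$. For large $C_0$ this implies $r/2\le\|v^k\|\le2r$ and $D_k\ge ch_kr$, and the term $Ch_k^2$ in (1) can be absorbed. Thus

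$$r^2+\lambda r\le\|e^k\|^2,\qquad\lambda:=ch_k-C\delta_k\le r.$$

If $\lambda\le0$, then $r\le\|e^k\|-\lambda$. If $\lambda>0$, then $(r+\lambda/3)^2\le r^2+\lambda r$, so $r\le\|e^k\|-\lambda/3$. □

**Theorem 1** Under Assumptions 1 and 2 the following holds for every $u^1\in K$.

(i) The limit $E=\lim\|u^k-u^*\|$ exists. If $E>0$, then $\sum(h_k+D_k+\|d^k\|^2)<\infty$.

(ii) The iterates converge to $u^*$ weakly in $H^1(\Omega)$ and strongly in $W^{1,p}(\Omega)$ for $1\le p<2$.

(iii) If $\sum h_k=\infty$, they converge strongly in $H^1(\Omega)$.

**Proof.** For $l>k$, inequality (3) yields

$$\|e^l\|\le\max\Big\{\|e^k\|,\ C_0\sup_{i\ge k}h_i\Big\}+C\sum_{i\ge k}\delta_i.$$

Therefore $E$ exists and is finite. If $E>0$, the second alternative in (3) applies for all large $k$, so $\sum h_k<\infty$. Summation of (1) completes the proof of (i), and (iii) follows.

For (ii) we may assume $E>0$. Then $\|\nabla v^k\|_{L^1}\le C(D_k+D_k^{1/2})\to0$, while $\{v^k\}$ is bounded in $H_0^1(\Omega)$. This gives weak convergence and, by Hölder's inequality, convergence in $W^{1,p}$. □

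### 3.2 Fast refinement

For $0<t\le1$ let $R_t=(I-t^2\Delta)^{-1}$, with homogeneous Dirichlet conditions. On $H_0^1(\Omega)$ this operator is self-adjoint, satisfies $0\le R_t\le I$, and tends strongly to $I$ as $t\to0$. Since $\Omega$ is convex, $\|w\|_{H^2}\le C\|\Delta w\|_0$ on $H^2\cap H_0^1$ (see [8]). By the maximum principle, the kernel of $R_t$ lies between $0$ and $G_t(x-y)$. Here

$$G_t(x)=(2\pi t^2)^{-1}K_0(|x|/t)$$

is the Bessel kernel, whose integral is $1$.

Statement (a) below is a variant of a gradient estimate of BREZIS and STAMPACCHIA [4].

**Lemma 3** Let $v\in H_0^1(\Omega)$. Then, with constants independent of $t$,

(a) $D(R_tv)\le D(v)$;

(b) $\|v-R_tv\|_0+t|R_tv|_1\le C\big(D(v)+tD(v)^{1/2}\big)$;

(c) if $v\in V_0^k$ and $h=h_k$, then

$$\|(I-I_k)R_tv\|\le C\min\{h/t,(t/h)^{1/2}\}\|v\|,\qquad\|(I-I_k)R_tv\|_0\le Ch\|v\|.$$

**Proof.** (a) By density, let $v\in C_c^\infty(\Omega)$. Exhaust $\Omega$ by smooth convex domains. The corresponding resolvents applied to $v$ converge in $H_0^1(\Omega)$ by Céa's lemma, so we may assume that $\Gamma$ is smooth. Put $w=R_tv$. Convexity and integration by parts give

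$$D(v)-D(w)\ge-t^2\int_\Omega a(\nabla w)\cdot\nabla\Delta w
=t^2\sum_i\int_\Omega a'(\nabla w)\,\partial_i\nabla w\cdot\partial_i\nabla w-t^2\int_\Gamma\frac{w_\nu w_{\nu\nu}}{\sqrt{1+w_\nu^2}},$$

where $\nu$ is the outer normal. On $\Gamma$ we have $w=\Delta w=0$. Hence $w_{\nu\nu}=-\varkappa w_\nu$, with curvature $\varkappa\ge0$. Both contributions are therefore nonnegative.

(b) The function $R_tv$ minimizes $\|v-z\|_0^2+t^2|z|_1^2$ over $z\in H_0^1(\Omega)$. Take for $z$ the Scott–Zhang interpolant of $v$ on a quasi-uniform mesh of size $t$. By [15], for each triangle $T$ with surrounding patch $\omega_T$,

$$t^{-1}\|v-z\|_{L^1(T)}+\|\nabla z\|_{L^1(T)}\le C\|\nabla v\|_{L^1(\omega_T)}.$$

The scaled embedding $W^{1,1}(T)\subset L^2(T)$ then gives

$$\|v-z\|_{L^2(T)}+t\|\nabla z\|_{L^2(T)}\le C\|\nabla v\|_{L^1(\omega_T)}.$$

Square and sum over $T$. The set $\{|\nabla v|>1\}$ contributes at most $CD(v)^2$. By the Cauchy–Schwarz inequality, its complement contributes at most $Ct^2D(v)$.

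(c) For $t\ge h$ use $\|R_tv\|_{H^2}\le C\|v\|/t$.

Let $t<h$ and $\phi=v-R_tv$, so that $(I-I_k)R_tv=I_k\phi-\phi$. We have $t^{-2}\phi-\Delta\phi=-\Delta v$. The right side is a measure with constant density $j_e$ on each interior edge $e$, and $\sum j_e^2\le Ch^{-2}\|v\|^2$.

Put $A^2=t^{-2}\|\phi\|_0^2+|\phi|_1^2$. Since $t<h$, the trace inequality gives $\sum_e\|\phi\|^2_{L^2(e)}\le CtA^2$. Testing the equation with $\phi$ yields $A\le C(t/h)^{1/2}\|v\|$.

At a vertex $P$, the kernel bound implies

$$|\phi(P)|\le t^2\sum_e|j_e|\int_eG_t(P-y)\,ds_y\le Ct\sum_e|j_e|\exp\Big(-\frac{\operatorname{dist}(P,e)}{2h}\Big).$$

Schur's test gives $\sum_P\phi(P)^2\le C(t/h)^2\|v\|^2$. Hence $\|I_k\phi\|\le C(t/h)\|v\|$ and $\|I_k\phi\|_0\le Ct\|v\|$. Together with the bound on $A$, this proves (c). □

The next lemma reconciles smoothing with the obstacle. Without obstacle we put $s_{k,t}=0$.

**Lemma 4** There exists $s_{k,t}\in V_0^k$ such that $I_ku^*+I_kR_tv^k+s_{k,t}\in K^k$ and

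$$\|s_{k,t}\|\le C(t+h_k),\qquad\|s_{k,t}\|_0\le C(t^2+h_k^2).$$

**Proof.** Let $s'=t^2R_t\Delta f$, $s''=R_t(I_kf-f)$ and $s_{k,t}=I_k(s'+s'')$. The function $X=R_tv^k+s'+s''+f$ satisfies

$$X-t^2\Delta X=v^k+I_kf\ge0\ \text{ in }\Omega,\qquad X=f\ge0\ \text{ on }\Gamma.$$

Thus $X\ge0$, which proves the inclusion.

We have $\|s'\|_{H^i}\le Ct^{2-i}$ for $i=0,1,2$, so $I_ks'$ obeys the required bounds. For $s''$, let $\beta(x)$ be the supremum of $|I_kf-f|$, extended by zero, over the closed disc of radius $h_k$ about $x$. From $\|I_kf-f\|_{L^\infty(T)}\le Ch_k\|f\|_{H^2(T)}$ we get $\|\beta\|_{L^2(\mathbb R^2)}\le Ch_k^2$. If $P$ is a vertex and $|x-P|\le h_k$, then $|s''(P)|\le(G_t*\beta)(x)$. Hence $|I_ks''|\le G_t*\beta$, so $\|I_ks''\|_0\le Ch_k^2$ and $\|I_ks''\|\le Ch_k$. □

**Theorem 2** Suppose that Assumptions 1 and 2 hold and $h_k\le C_1e^{-c_1\sqrt k}$ for some $c_1,C_1>0$. Then $u^k\to u^*$ strongly in $H^1(\Omega)$ for every $u^1\in K$.

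**Proof.** Suppose that $E>0$. By Theorem 1 the numbers

$$\eta_k=\|d^k\|^2+D_k+\delta_k+h_k+h_{k-1}\qquad(k\ge2)$$

are summable. For an integer $L\ge1$ define

$$S=\frac1L\sum_{j=2L+1}^{3L}R_{2^{-j}},\qquad s_k=\frac1L\sum_{j=2L+1}^{3L}s_{k,2^{-j}},\qquad q(v)=(v,v-Sv).$$

The nonnegative quadratic form $q$ measures the energy at small scales. The constants below do not depend on $L$.

By Lemma 4 and convexity, $y=I_ku^*+I_kSv^k+s_k$ belongs to $K^k$. Write

$$u^{k+1}-y=\phi+\zeta,\qquad\phi=v^k-Sv^k,\qquad\zeta=(I-I_k)Sv^k-s_k.$$

Summing the geometric series in Lemma 3(c) and using Lemma 4, we get

$$\|\zeta\|\le C(\omega_k+4^{-L}+h_k),\qquad\|\zeta\|_0\le C(h_k+16^{-L}),\qquad\omega_k:=\frac{\min(1,8^Lh_k)}{L}.\tag{4}$$

The refinement rule enters only through the estimate

$$\sum_k\omega_k^2\le C.\tag{5}$$

To see it, note that $8^Lh_k\le C_1e^{-c_1\sqrt k/2}$ for $k\ge CL^2$, and that each of the remaining terms is at most $L^{-2}$.

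Insert $y$ in $(P^k)$. With $F=a(\nabla u^{k+1})-a(\nabla u^*)$ we obtain

$$2\chi_k(d^k,\phi)\le C\delta_k+C\|d^k\|\|\zeta\|+\|F\|_0\|\zeta\|+\int|F||\nabla\phi|+\|\mu\|_0(\|\phi\|_0+\|\zeta\|_0).\tag{6}$$

By (2), $|F|\le2\min(1,|\nabla v^k|)+2|\nabla\theta^k|$, so $\|F\|_0\le C\eta_k^{1/2}$. The inequality $\min(1,r)\,r'\le3(\Phi(r)+\Phi(r'))$, Lemma 3(a) and the convexity of $D$ give

$$\int|F||\nabla\phi|\le C(D_k+D(Sv^k)+h_k)\le C\eta_k.$$

Lemma 3(b) gives $\|\phi\|_0\le C(D_k+16^{-L})$. Finally, since $q$ is convex,

$$q(v^k)-q(v^{k-1})\le2(v^k-v^{k-1},\phi)\le2(d^k,\phi)+C(h_k+h_{k-1}).$$

Combining these estimates with (4) and (6), we arrive at

$$q(v^k)-q(v^{k-1})\le C(\eta_k+\omega_k\eta_k^{1/2}+16^{-L}).$$

Fix $l$ and put $\bar\eta_l=\sum_{k>l}\eta_k$. By (5), for $n>l$,

$$\|v^n\|^2\le(v^n,Sv^n)+q(v^l)+C\big(\bar\eta_l+\bar\eta_l^{1/2}+n\,16^{-L}\big).\tag{7}$$

As $\sum D_n<\infty$, there is a subsequence along which $nD_n\to0$. Let $n\to\infty$ along it, choosing $L$ by $8^L\le n<8^{L+1}$. Then $n\,16^{-L}\to0$ and $q(v^l)\to0$. By Lemma 3(b), also $\|Sv^n\|\le C(nD_n+D_n^{1/2})\to0$.

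Thus (7) yields $E^2\le C(\bar\eta_l+\bar\eta_l^{1/2})$ for every $l$, which contradicts $E>0$. □

## 4 Counterexamples for the intermediate rules

Denote by $N_n$ the number of indices $k$ with $2^{-n-1}<h_k\le2^{-n}$.

**Assumption 3** The sequence $\{h_k\}\subset(0,1]$ is nonincreasing and tends to $0$, and

(3-i) $N_n\ge n(\log n)^{39}$ for all large $n$;

(3-ii) $\sum_{n\ge2}N_n2^{-n}(\log n)^4<\infty$.

For comparison, $N_n$ is of order $n$ for the rule $h_k=e^{-c\sqrt k}$, and (3-ii) without the logarithm says $\sum h_k<\infty$. We have not optimized the exponents of the logarithms.

We shall construct meshes and nonnegative functions $w_k\in V_0^k$ with $|w_k|_1=1$, whose supports shrink to a point, such that $[u^{k+1},w_k]$ can hardly decrease along the iteration.

Fix a large integer $n_0$. All constants in this section are independent of it. For $n\ge n_0$ put

$$b_n=\big\lceil\log_2\big(n(\log n)^{37}\big)\big\rceil,\qquad\ell_n=2^{-n}(\log n)^4.$$

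Then $\ell_n/2\le\ell_{n+1}\le\ell_n$.

### 4.1 A binary counter

Divide the positive integers, called *levels*, into consecutive *blocks* numbered $n_0,n_0+1,\dots$, where block $n$ has $b_n$ levels. To level $i$ we attach two real variables $z_i,x_i$ and seven linear *forms*

$$\begin{gathered}z_i,\qquad x_i,\qquad z_i-2z_{i+1},\\ x_{i+1}-x_i,\qquad x_{i+1}+x_i-z_{i+1},\\ 2x_{i+1}-z_i,\qquad2x_{i+1}+z_i-2z_{i+1}.\end{gathered}\tag{8}$$

Let $m$ belong to block $n$, let $b=b_n$, and let $\tau\in(2^{-m-1},2^{-m}]$ be a multiple of $2^{-m-b}$. The *state* $Y(\tau)$ is the vector with entries

$$z_m=2\tau-2^{-m},\qquad z_i=2^{-i},\quad x_i=\operatorname{dist}(\tau,2^{-i}\mathbb Z)\quad(m<i\le m+b),$$

and all other entries zero. We say that it belongs to *stage* $n$. Stage $n$ has $b_n2^{b_n-1}$ states, all supported in blocks $n$ and $n+1$. The states of all stages are ordered by decreasing $\tau$.

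**Lemma 5** Let $Y=Y(\tau)$ be as above and let $Y'$ be the next state.

(a) $\|Y\|_{\ell^1}\le3\cdot2^{-m}$ and $\|Y'-Y\|_{\ell^1}\le(b+3)2^{-m-b}$.

(b) Suppose that a vector $y$ satisfies $|F(y)|\le\rho$ for every form $F$ with $F(Y)=0$. Then $\|y-\alpha Y\|_{\ell^\infty}\le Cb\rho$ for some $\alpha\in\mathbb R$.

**Proof.** (a) The first bound follows by summing geometric series. In one transition, $z_m$ changes by $2\cdot2^{-m-b}$, and each of the $b$ entries $x_i$ changes by at most $2^{-m-b}$. When $\tau$ reaches $2^{-m-1}$, new entries $z_i$ with $i>m+b$ appear. Their sum is at most $2^{-m-b}$.

(b) After subtracting a multiple of $Y$, we may assume that the entry $z_{m+1}$ of $y$ vanishes. The first row of (8) then bounds by $\rho$ all $z_i$ with $i\ne m$, and all $x_i$ with $i\le m$ or $i\ge m+b$. The entries of the state $Y$ satisfy

$$x_{i+1}=\min(x_i,z_{i+1}-x_i)\quad(m<i<m+b),\qquad2x_{m+1}=\min(z_m,2z_{m+1}-z_m).$$

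Hence for $m<i<m+b$ a form in the second row vanishes at $Y$, and for $i=m$ a form in the third row does. For the entries of $y$ this gives $|x_i|\le|x_{i+1}|+2\rho$ and $|z_m|\le2|x_{m+1}|+\rho$. Backward induction finishes the proof. □

### 4.2 Realization by finite element functions

**Kinks and pyramids**

Fix a triangulation of $\Omega$ with diameters at most $1/4$. Let $\mathcal U_n$ be its $n$-th uniform refinement, obtained by repeatedly joining edge midpoints. As origin choose a vertex of $\mathcal U_2$ interior to an initial triangle. Let $\xi_1,\xi_2,\xi_3$ be the barycentric coordinates of that triangle, shifted to vanish at the origin. Then $\xi_1+\xi_2+\xi_3=0$, and near the origin $\mathcal U_n$ is cut out by the lines $\xi_j\in2^{-n}\mathbb Z$.

A line $\xi_j=\mathrm{const}$ is said to have *direction* $j$. It is oriented by increasing $\xi_{j+1}$, with indices taken modulo 3. Let $u$ be continuous and piecewise linear on $\mathcal U_n$. When an edge $e$ of direction $j$ is crossed towards larger $\xi_j$, the gradient of $u$ jumps by $\kappa_e(u)\nabla\xi_j$. We call $\kappa_e(u)$ the *kink* of $u$ on $e$.

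At a vertex $P$, let $\kappa_j^+$ and $\kappa_j^-$ be the kinks on the outgoing and incoming edges of direction $j$. Going once around $P$ gives $\sum_j(\kappa_j^+-\kappa_j^-)\nabla\xi_j=0$. Hence

$$J_P(u):=\kappa_j^+-\kappa_j^-\quad\text{does not depend on } j.\tag{9}$$

A *pyramid* with centre $(o_1,o_2,o_3)$ and radius $R$ is the function

$$H=\big(R-\max_j|\eta_j|\big)_+,\qquad\eta_j=\xi_j-o_j.$$

Its nine *lines* are $\eta_j\in\{-R,0,R\}$, $j=1,2,3$. Its kink is $1$ on the six sides of its hexagonal support, $-1$ on the three diagonals, and $0$ elsewhere. Its *knots* are the centre and the six corners. These are exactly the points where three of its lines meet. We have $J_P(H)=1$ at the cyclic permutations of $\eta=(R,-R,0)$, $J_P(H)=-1$ at the other three corners, and $J_P(H)=0$ elsewhere.

**The configuration**

A *small pyramid* with *ports* $(p_1,p_2,p_3)$ is defined by $R=(p_1+p_2+p_3)/3$ and $o_j=p_j-R$. Its lines are $\xi_j=p_j-\alpha R$, $\alpha=0,1,2$. In particular, three alternate sides lie on the *port lines* $\xi_j=p_j$.

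We build a family of pyramids whose parameters are, for the moment, indeterminates. All parameters are distinct except for the following identifications.

1. Each variable $y_\nu$, that is, each $z_i$ or $x_i$, is represented by a chain of 16 small pyramids $H_{\nu,1},\dots,H_{\nu,16}$. The pyramid $H_{\nu,r}$ has *coefficient* $(-1)^ry_\nu$. The neighbours $H_{\nu,r}$ and $H_{\nu,r+1}$ share the port $p_2$ if $r$ is odd, and the port $p_3$ if $r$ is even.

2. Write each form in (8) as a sum of terms $\pm y_\nu$, repeating a term when the factor is 2. For each term select an unused member of the chain of $y_\nu$ with the corresponding sign. The pyramids selected for one form share the port $p_1$.

3. For each level $i$ select one more unused pyramid with coefficient $z_i$, and let $p$ be its first port. Add a pyramid with centre $(p,q_i,-p-q_i)$, radius $R_i$ and coefficient $z_i$. It is called the *cap* of level $i$. Its only port line is the diagonal $\xi_1=p$.

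Each variable is needed at most eight times with either sign, so the chains are long enough. For a finitely supported vector $y$, let $W(y)$ be the sum of all pyramids multiplied by their coefficients.

A port shared according to rule 2 is assigned to the level of its form. Every other parameter is assigned to the level of its pyramid. The parameters of block $n$ will be chosen in $3\cdot2^{1-n}\mathbb Z$, with

$$R_i\in[600\,\ell_n,601\,\ell_n],\qquad\text{all others in }[\ell_n,1.1\,\ell_n].\tag{10}$$

Let $\mathcal F_n$ be the family of pyramids of blocks $n$ and $n+1$. It has $O(b_n)$ members, and their parameters come from blocks $n-1$, $n$ and $n+1$. They are therefore piecewise linear on $\mathcal U_n$. Their supports lie well inside the hexagon

$$B_n=\{\max_j|\xi_j|\le M2^{-n}\},\qquad M=M_n=\lceil700(\log n)^4\rceil.$$

For large $n_0$, all $B_n$ lie inside the chosen initial triangle.

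**Lemma 6** The parameters can be chosen so that for every $n\ge n_0$:

(a) two members of $\mathcal F_n$ have a line in common only if it is a port line shared according to rules 1–3;

(b) if three lines of members of $\mathcal F_n$ have different directions and pass through one point, then this point is a knot of a member;

(c) each port line contains an edge of $\mathcal U_n$ on which every small pyramid of $\mathcal F_n$ with this port has kink $1$, and the cap with this port, if there is one, has kink $-1$.

**Proof.** The position of each line is a linear expression in the parameters. We first verify (a) and (b) for those coincidences which hold identically in the parameters.

For $\alpha=1,2$, the expression $p_j-\alpha R$ involves all three ports, so it determines the small pyramid. Every non-port line of a cap involves $q_i$ or $R_i$, and these occur in no other pyramid. This gives (a).

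Three lines of small pyramids are identically concurrent if

$$p_1^{(1)}+p_2^{(2)}+p_3^{(3)}=\alpha_1R^{(1)}+\alpha_2R^{(2)}+\alpha_3R^{(3)},$$

where the superscripts distinguish the pyramids. Some $\alpha_j$ is nonzero, and there is no cancellation on the right. So every pyramid with $\alpha_j\ne0$ has exactly the three ports on the left. All three lines then belong to this one pyramid.

Suppose instead that a non-port line of the cap of level $i$ occurs. Cancellation of $q_i$ and $R_i$ forces both the line of direction 2 and the line of direction 3 to belong to this cap. The line of direction 1 is then $\xi_1=p+\beta R_i$ for some integer $\beta$, so it belongs to the cap as well. This gives (b).

It remains to exclude the coincidences which are not identities. Choose the parameters one after another, block by block. Each such coincidence forbids one value of the last parameter on which it depends. For a parameter of block $n$ this forbids $O(b_n^3)=O((\log n)^3)$ values, whereas (10) offers at least $c(\log n)^4$. So the choice is possible for large $n_0$.

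For (c), consider for instance a port line $\xi_1=p_1$. The side of a small pyramid on it is given by $p_2-2R\le\xi_2\le p_2-R$. The point $\xi_2=-p_1/2$ is interior to this side if $p_1+4p_3>2p_2$ and $p_1+4p_2>2p_3$. Both inequalities hold, since by (10) the ports of one pyramid differ by a factor of at most $2.2$. The same point is interior to the diagonal of a cap with this port. Any edge of the line containing this point is suitable. □

For a state $Y$ put $w=W(Y)/|W(Y)|_1$. We call this function a state as well.

**Lemma 7** Let $w$ be a state of stage $n$ and let $w'$ be the next state.

(a) The function $w$ is well defined and nonnegative. Both $w$ and $w'$ are supported in $B_n$, and $|w'-w|_1\le Cb_n2^{-b_n}$.

(b) Let $Z$ be the set of interior edges of $B_n$ on which $w$ has no kink. Let $u$ be continuous and piecewise linear on $\mathcal U_n$, and put $\rho=\max_{e\in Z}|\kappa_e(u)|$. Then there are $\alpha\in\mathbb R$ and $\beta\in\mathbb R^2$ with

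$$\|\nabla u-\alpha\nabla w-\beta\|_{L^2(B_n)}\le CM^42^{-n}\rho.$$

**Proof.** (a) The small pyramids of $\mathcal F_n$ have height at most $3\ell_n$ and are supported in $B'=\{\max|\xi_j|\le5\ell_n\}$. By Lemma 5(a), their total contribution to $W(Y)$ is at most $144\cdot2^{-m}\ell_n$ in modulus. All caps have nonnegative coefficients. The cap of level $m+1$ has coefficient $2^{-m-1}$ and is at least $292\,\ell_n$ on $B'$.

Thus $W(Y)\ge0$ everywhere, and $W(Y)\ge2^{-m}\ell_n$ on $B'$. Friedrichs' inequality on $B_n$ gives $|W(Y)|_1\ge c2^{-m}\ell_n$. Every pyramid occurring in $w$ or $w'$ is supported in $B_n$ and has $|H|_1\le C\ell_n$. The estimate of $w'-w$ now follows from Lemma 5(a).

(b) *Step 1: vertices which are not knots.* Let $P$ be an interior vertex of $B_n$ which is not a knot of a member of $\mathcal F_n$. By Lemma 6(b), some mesh line through $P$ belongs to no member. Its two edges at $P$ lie in $Z$, so $|J_P(u)|\le2\rho$ by (9).

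*Step 2: knots.* On any mesh line crossing the interior of $B_n$, the first and last edges lie in $Z$. By telescoping, the sum of $J_P(u)$ along the line is at most $2\rho$ in modulus.

By Lemma 6(a), a non-port line of $H\in\mathcal F_n$ contains no knot of another member. Every knot lies on a non-port line, so different members have different knots. By Step 1, the sum of $J_P(u)$ over the knots of $H$ on each non-port line is $O(M\rho)$.

Let $H$ be small. Denote by $A_1,A_2,A_3$ the values of $J_P(u)$ at $\eta=(R,-R,0)$, $(0,R,-R)$, $(-R,0,R)$. Denote by $A_j'$ the values at the opposite corners and by $A_0$ the value at the centre. The six non-port lines give

$$A_j+A'_{j+1}=O(M\rho),\qquad A_j+A'_j+A_0=O(M\rho),\qquad j=1,2,3.$$

Summation over $j$ shows $A_0=O(M\rho)$. It follows that $A_j=A_1+O(M\rho)$ and $A'_j=-A_1+O(M\rho)$. For a cap, the same conclusion follows from its six sides and one non-port diagonal. Thus for each $H$ there is a number $c_H$ such that $J_P(u-c_HH)=O(M\rho)$ at the knots of $H$.

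*Step 3: subtraction of the pyramids.* Put $\tilde u=u-\sum_{H\in\mathcal F_n}c_HH$. Then $J_P(\tilde u)=O(M\rho)$ at every interior vertex. Summing (9) along mesh lines from the boundary, we get $\kappa_e(\tilde u)=O(M^2\rho)$ on all interior edges. Therefore $\nabla\tilde u$ is constant on $B_n$ up to $O(M^3\rho)$.

*Step 4: the coefficients.* By Step 3, $\sum c_H\kappa_e(H)=O(M^2\rho)$ for $e\in Z$. We apply this to the edges given by Lemma 6(c).

The edges belonging to rules 1 and 3 lie in $Z$. Hence, up to $O(M^2\rho)$, the numbers $c_H$ are the coefficients of $W(y)$ for a vector $y$ supported in blocks $n$ and $n+1$.

If a form $F$ involves a variable of these blocks, the kink of $W(y)$ on its edge is $F(y)$. This edge lies in $Z$ when $F(Y)=0$. All other forms vanish at $y$. By Lemma 5(b), $y$ differs from a multiple of $Y$ by $O(b_nM^2\rho)$ in each entry.

There are $O(b_n)$ pyramids, their gradients are uniformly bounded, and $b_n^2\le CM$. Consequently $|\nabla u-\alpha\nabla w-\beta|\le CM^3\rho$ on $B_n$ for suitable $\alpha,\beta$. Since $B_n$ has area at most $CM^24^{-n}$, the assertion follows. □

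### 4.3 Application to the GPP-method

Let $w$ be a state of stage $n$. For $j=1,2,3$ let $\mathcal U_n^j(w)$ be obtained from $\mathcal U_n$ by *flipping* all edges of $Z$ with direction $j$. That is, each such edge is replaced by the other diagonal of the parallelogram formed by its two triangles.

These parallelograms have disjoint interiors, and $w$ is affine on each of them. Thus $\mathcal U_n^j(w)$ is a conforming triangulation on which $w$ is piecewise linear. Its triangles have diameter at most $2^{-n-1}$ and inradius at least $c2^{-n}$.

A new triangle in the parallelogram of a flipped edge $e$ meets both old triangles in sets of area at least $c4^{-n}$. Hence, if $u$ is piecewise linear on $\mathcal U_n$ and $u'$ is piecewise linear on $\mathcal U_n^j(w)$, then

$$2^{-n}|\kappa_e(u)|\le C|u-u'|_1.\tag{11}$$

We now define the mesh sequence. Let $n_k$ be the larger of $n_0$ and the integer $n$ with $2^{-n-1}<h_k\le2^{-n}$. During the steps with $n_k=n$ we run through the states of stage $n$. Each state $w$ occupies four consecutive steps, with the meshes

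$$\mathcal U_n,\quad\mathcal U_n^1(w),\quad\mathcal U_n^2(w),\quad\mathcal U_n^3(w).$$

This requires $4b_n2^{b_n-1}\le Cn(\log n)^{38}$ steps, which are available by (3-i). The surplus steps are placed at the beginning of the stage and use its first state and the mesh $\mathcal U_n$.

Let $\mathcal T_k$ and $w_k$ be the mesh and the state of step $k$, and put $w_0=w_1$. Then $w_k\in V_0^k$, and (2-i) holds for some $\vartheta>0$.

**Lemma 8** Let Assumption 3 hold and let $0<\varepsilon<1$. If $n_0$ is large enough, then $\sum_k\ell_{n_k}\le\varepsilon$, and every sequence with $u^{k+1}\in V^k$ and increments $d^k=u^{k+1}-u^k$ satisfies

$$\sum_k\big|[u^k,w_k-w_{k-1}]\big|\le C\varepsilon\Big(\sup_k|u^k|_1+\Big(\sum_k|d^k|_1^2\Big)^{1/2}\Big).$$

**Proof.** The first assertion follows from (3-ii) by dominated convergence.

Suppose that $w_k\ne w_{k-1}$, and write $w=w_{k-1}$, $w'=w_k$, $n=n_{k-1}$. The functions $u^{k-3},\dots,u^k$ are piecewise linear on the four meshes of the state $w$, in that order. Put

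$$\sigma_k=|d^{k-3}|_1+|d^{k-2}|_1+|d^{k-1}|_1.$$

Apply (11) and Lemma 7(b) to $u^{k-3}$, and use $|u^k-u^{k-3}|_1\le\sigma_k$. This gives

$$\nabla u^k=\alpha\nabla w+\beta+r\quad\text{on }B_n,\qquad\|r\|_{L^2(B_n)}\le CM_n^4\sigma_k.$$

The constant vector $\beta$ is orthogonal in $L^2(B_n)$ to $\nabla w$ and $\nabla w'$. In particular, $|\alpha|\le|u^k|_1+CM_n^4\sigma_k$. Since $[w,w'-w]=-\frac12|w'-w|_1^2$ and $|w'-w|_1\le2$, we obtain

$$\big|[u^k,w'-w]\big|\le|u^k|_1|w'-w|_1^2+CM_n^4\sigma_k|w'-w|_1.\tag{12}$$

By Lemma 7(a), the sum of $M_n^8|w'-w|_1^2$ over all transitions is at most

$$C\sum_{n\ge n_0}(\log n)^{32}\,b_n^3\,2^{-b_n}\le C\sum_{n\ge n_0}\frac1{n(\log n)^2}.$$

This is at most $\varepsilon^2$ for large $n_0$. It remains to sum (12) and use the Cauchy–Schwarz inequality. □

**Theorem 3** Let $\{h_k\}$ satisfy Assumption 3 and let $0<\varepsilon<1$. There exist triangulations satisfying (2-i) and a function $w\in H_0^1(\Omega)$ with $w\ge0$ and $|w|_1=1$ which have the following property.

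For all data satisfying Assumption 1, with or without obstacle, all $\chi_k\in[\underline\chi,\bar\chi]$ and all $u^1\in K$, the exact iterates ($\delta_k=0$) satisfy

$$\liminf_{k\to\infty}|u^k-u^*|_1\ge[u^1-u^*,w]-C\varepsilon\,(1+\|u^1-u^*\|).\tag{13}$$

Here $C$ depends only on $\Omega$, the data, $\underline\chi$ and $\bar\chi$. In particular, for $u^1=u^*+w$ and sufficiently small $\varepsilon$, the iterates do not converge strongly in $H^1(\Omega)$.

**Proof.** Take the meshes of Lemma 8 and $w=w_1$. Put $A=1+\|e^1\|$. We may apply Lemma 1 with $2^{-n_k}$ in place of $h_k$, and then its constants do not depend on $n_0$. Summation of (1) gives

$$\sup_k\|u^k\|+\Big(\sum_k\|d^k\|^2\Big)^{1/2}\le CA.$$

Since $w_k\ge0$, the function $y=u^{k+1}+w_k$ belongs to $K^k$. From $(P^k)$ and $|a|\le1$ we get $2\chi_k(d^k,w_k)\ge-\|\nabla w_k\|_{L^1}$. The support of $w_k$ has diameter at most $C\ell_{n_k}$, so

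$$\|\nabla w_k\|_{L^1}+\|w_k\|_0\le C\ell_{n_k}.$$

Therefore $[d^k,w_k]\ge-CA\ell_{n_k}$. Now sum the identity

$$[u^{k+1},w_k]-[u^k,w_{k-1}]=[d^k,w_k]+[u^k,w_k-w_{k-1}].$$

Lemma 8 yields $[u^{k+1},w_k]\ge[u^1,w]-CA\varepsilon$ for all $k$. Moreover, $|[u^*,w_k]|\le C\ell_{n_k}\le C\varepsilon$, because $\nabla u^*$ is bounded. Since $|w_k|_1=1$, inequality (13) follows.

For $u^1=u^*+w\in K$ the right side of (13) is at least $1-C\varepsilon$. By Theorem 1, $u^*$ is the only possible limit. □

**Corollary 1** Fix data satisfying Assumption 1 and parameters $\chi_k\in[\underline\chi,\bar\chi]$, and let $\delta_k=0$. Strong $H^1$-convergence for all starting points and all triangulations satisfying (2-i) holds

(i) for $h_k=k^{-\alpha}$, $\alpha>0$, if and only if $\alpha\le1$;

(ii) for $h_k=k^{-1}\log^{-\beta}(k+2)$, $\beta\ge0$, if and only if $\beta\le1$;

(iii) for $h_k=\exp(-k^\gamma)$, $\gamma>0$, if and only if $\gamma\ge1/2$.

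**Proof.** Sufficiency follows from Theorems 1 and 2. In the remaining cases we verify Assumption 3 and apply Theorem 3.

In (i) and (ii), $N_n$ grows exponentially. Condition (3-ii) amounts to $\sum_{k\ge3}h_k(\log\log k)^4<\infty$, which holds for $\alpha>1$ and for $\beta>1$. In (iii), $N_n$ is of order $n^{1/\gamma-1}$, and $1/\gamma-1>1$ for $\gamma<1/2$. □

**Remark 2** Assumption 3 also holds for a nonincreasing rule with $h_k=\exp(-\sqrt k/(\log k)^{20})$ for large $k$, since $N_n$ is then of order $n(\log n)^{40}$. Thus the exponent $\sqrt k$ in Theorem 2 is optimal up to a power of $\log k$. ◇

**Remark 3** The same meshes give a linear example. Let $P_k$ be the Ritz projection onto $V_0^k$ with respect to $[\cdot,\cdot]$, and let $u^{k+1}=P_k\cdots P_1w$. Then $[d^k,w_k]=0$ and $\sum|d^k|_1^2\le1$, so Lemma 8 gives $[u^{k+1},w_k]\ge1-C\varepsilon$. Since $w_k\rightharpoonup0$, for small $\varepsilon$ this sequence has no strongly convergent subsequence. ◇

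## 5 Conclusion

For quasi-uniform meshes and regularization parameters bounded away from $0$ and $\infty$, Theorem 3 of [11] can be strengthened in two ways. Summability of the mesh sizes is not needed for its conclusions, and convergence takes place in the norm of $H^1$ under both slow and fast refinement.

Under the hypotheses of [11] alone, however, convergence in $W^{1,p}$ does not extend from $p<2$ to $p=2$. For every rule satisfying Assumption 3 and every problem satisfying Assumption 1, there are meshes and a starting point for which an arbitrarily large fraction of the initial gradient error persists.

The logarithmic gaps between Assumption 3 and the hypotheses of Theorems 1 and 2 remain open. Our convergence theorems also do not cover graded meshes or parameters $\chi_k\to0$, both of which are admitted in [11].
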